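# Limited Lookahead in Generic Symmetric Congestion Games on Extension-Parallel Graphs: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Groenland and Schäfer proved that in a generic symmetric congestion game on an extension-parallel graph, with non-decreasing delays, the $k$-lookahead outcomes are exactly the pure Nash equilibria, for every $k$. We give a short, self-contained proof. It rests on one observation about these games: if $B$ is an equilibrium for $n$ players, then the best response to any list of fewer than $n$ paths occurs more often in $B$ than in that list. The proof uses genericity only to make best responses unique. It also shows that the outcomes remain stable when different players look ahead by different amounts.

## 1 Introduction

Three commuters leave the same suburb for the same office. Each can take the tunnel $t$, or cross the bridge $b$ and continue along one of two streets $u$ and $v$. With $x$ users, these roads have delays

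$$d_t(x)=6x,\qquad d_b(x)=3x,\qquad d_u(x)=3x-2,\qquad d_v(x)=3x-1.$$

Sending one commuter along each of the routes $t$, $bu$ and $bv$ gives a Nash equilibrium, with travel times $6$, $7$ and $8$.

Now let the commuters choose one after another. If each ignores those still to come, the outcome is $(bu,t,bv)$. If each anticipates all later choices, it is $(t,bu,bv)$. It is as though the equilibrium offered three seats and every commuter took a vacant one. This happens even after choices that do not fit the equilibrium: if the first two commuters both take $bu$, the third takes the vacant route $t$. We turn this picture into a proof of the main theorem of Groenland and Schäfer [4].

**The model.** In the model of [4], the $n$ players of a congestion game move in sequence. Each solves by backward induction the game consisting of himself and his next $k-1$ successors, with the earlier choices fixed, and plays the resulting action. The profile they produce is a *$k$-lookahead outcome*. The extreme cases are greedy play ($k=1$) and full anticipation ($k=n$).

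**Our results.** We consider symmetric congestion games on extension-parallel graphs with non-decreasing delays. We assume that the best response to any fewer than $n$ paths is unique, which holds in every generic game. For these games we prove the following.

1. Best responses fill vacancies. If $B$ is a Nash equilibrium and $H$ is any list of fewer than $n$ paths, then the best response to $H$ occurs more often in $B$ than in $H$ (Lemma 4).
2. For every $k$, the $k$-lookahead outcomes are exactly the Nash equilibria, so the $k$-Lookahead Price of Anarchy equals the Price of Anarchy (Theorem 6). For generic games this is [4, Theorem 9].
3. The outcome is also a Nash equilibrium if the depth of lookahead depends on the player (Corollary 7).

**Related work.** The only earlier proof for general $k$ that we know is the one in [4]. It draws on three outside results:

- Milchtaich's description of how paths intersect in extension-parallel graphs [8];
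- the stability of greedy outcomes on series-parallel graphs, due to Fotakis, Kontogiannis and Spirakis [2];
- Fotakis's lemma that, on extension-parallel graphs, a switch to a best response leaves all best-responding players best-responding [1].

With these, it identifies the equilibria with the greedy outcomes, treats subgame-perfect outcomes, and then follows a moving window along the greedy sequence. Lemma 4 replaces the three outside results and everything concerning the greedy sequence. Beyond the existence of equilibria, our proof needs no earlier result.

Several ideas below come from earlier work. The induction on the opening move in Proposition 5 is that of [4, Theorem 7]. The special case of Lemma 4 in which $H$ is part of $B$ is implicit in the proof of [4, Theorem 6]; the simplification comes from allowing an arbitrary $H$. The tree representation in Lemma 3 is due to Holzman and Law-Yone [5]. Our walk in this tree is the standard exchange argument for laminar convex functions [9], a class that Fujishige et al. [3] connected to extension-parallel congestion games. Finally, Kuniavsky and Smorodinsky [6] proved the case $k=1$ for strictly monotone delays, and Milchtaich [7] studied the stability of subgame-perfect outcomes when each player picks a single resource.

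## 2 Lookahead outcomes

We recall the definitions of [4], in notation suited to symmetric games.

**Congestion games.** A *symmetric network congestion game (SNCG)* $G$ has $n$ players, a directed multigraph with an origin and a destination, and a non-decreasing delay function $d_r:\mathbb N\to\mathbb R_{\ge0}$ for each arc $r$. Every player chooses a *path*, by which we mean a directed origin–destination path, viewed as a set of arcs.

For a list $H$ of paths, possibly with repetitions, let $x_r(H)$ be the number of its entries that contain $r$. A player who joins $H$ on the path $P$ pays

$$c(P\mid H)=\sum_{r\in P}d_r\bigl(x_r(H)+1\bigr).$$

A path minimizing this cost is a *best response* to $H$. In an outcome $A=(A_1,\dots,A_n)$, player $i$ pays $c(A_i\mid A_{-i})$, where $A_{-i}$ is $A$ without its $i$th entry. The outcome is a *Nash equilibrium (NE)*, or *stable*, if each $A_i$ is a best response to $A_{-i}$.

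Every permutation of an NE is an NE. Moreover, an NE always exists [10]. Any minimizer of $\sum_r\sum_{y=1}^{x_r(A)}d_r(y)$ is one, because a unilateral switch changes this sum by the change in the switching player's cost.

**Subgames and lookahead.** Suppose the players move in a given order, each seeing the earlier moves. A *subgame-perfect equilibrium* prescribes, after every sequence of moves, a path that minimizes the next player's final cost, given the prescriptions for his successors. One exists by backward induction. The resulting play is a *subgame-perfect outcome (SPO)*.

For a list $F$ of paths and $1\le m\le n-|F|$, let $G[F,m]$ be the $m$-player SNCG on the same graph with delays $y\mapsto d_r(x_r(F)+y)$. A best response to $H$ in $G[F,m]$ is the same thing as a best response to the concatenated list $(F,H)$ in $G$.

**Definition 1.** Let $k\ge1$. An outcome $A$ is a *$k$-lookahead outcome* if the players can be numbered so that each $A_i$ is the first move of an SPO of

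$$G\bigl[(A_1,\dots,A_{i-1}),\ \min\{k,n-i+1\}\bigr].$$

**Inefficiency.** Fix a social cost, such as the sum or the maximum of the players' costs. The *Price of Anarchy* $\mathsf{PoA}(G)$ is the largest social cost of an NE divided by the optimal social cost. The *$k$-Lookahead Price of Anarchy* $k\text{-}\mathsf{LPoA}(G)$ is the corresponding ratio for $k$-lookahead outcomes.

**Ties.** The game is *generic* if $c(P\mid H)\ne c(Q\mid H')$ whenever $P\ne Q$ and $|H|=|H'|<n$. Taking $H=H'$ shows that generic games have the following property, which is all we need.

**Definition 2.** The game $G$ has *unique best responses* if every list of fewer than $n$ paths has exactly one best response.

This property passes from $G$ to every $G[F,m]$.

## 3 Symmetric games on extension-parallel graphs

*Extension-parallel graphs (EP-graphs)* are built from single arcs by two operations: placing two EP-graphs in parallel, and placing a single arc in series with an EP-graph.

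**Lemma 3** (Tree representation [5]). *The arcs of an EP-graph can be arranged as the edges of a rooted tree so that the paths of the graph are exactly the edge sets of the root-to-leaf paths.*

*Proof.* Follow the construction of the graph. A single arc gives a tree with one edge. For a parallel composition, identify the two roots. For an arc added in series, use that arc to join a new root to the old one. ∎

From now on we view all paths in this tree.

**Lemma 4** (Best responses fill vacancies). *Let $G$ be an $n$-player SNCG on an EP-graph with unique best responses. Let $B$ be an NE and let $H$ be any list of fewer than $n$ paths. Then the best response $P$ to $H$ occurs more often in $B$ than in $H$.*

*Proof.* Call a vertex of the tree *vacant* if it lies on more entries of $B$ than of $H$. The root is vacant, since $|H|<n$. Every vacant vertex other than a leaf has a vacant child, since each path through it continues to exactly one child. We must show that the leaf of $P$ is vacant.

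Suppose it is not. Follow $P$ to its last vacant vertex, and from there descend through vacant children to a leaf. This gives a path $Q\ne P$, which occurs in $B$ because its leaf is vacant. The edges of $Q\setminus P$ lead to vacant vertices and those of $P\setminus Q$ do not. Thus $x_r(H)<x_r(B)$ on $Q\setminus P$ and $x_r(B)\le x_r(H)$ on $P\setminus Q$. It follows that

$$\sum_{r\in Q\setminus P}d_r\bigl(x_r(H)+1\bigr)\le\sum_{r\in Q\setminus P}d_r\bigl(x_r(B)\bigr)\le\sum_{r\in P\setminus Q}d_r\bigl(x_r(B)+1\bigr)\le\sum_{r\in P\setminus Q}d_r\bigl(x_r(H)+1\bigr).$$

The outer inequalities hold because delays are non-decreasing. The middle one holds because a player using $Q$ in $B$ does not gain by switching to $P$. Adding $\sum_{r\in P\cap Q}d_r(x_r(H)+1)$ to both ends gives $c(Q\mid H)\le c(P\mid H)$. So $Q$ is a second best response to $H$, a contradiction. ∎

### 3.1 Stability and inefficiency

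We apply Lemma 4 twice, first to subgame-perfect play and then to limited lookahead.

**Proposition 5.** *Let $G$ be an SNCG on an EP-graph with unique best responses, and let $B$ be any NE. Then every SPO is a permutation of $B$. In particular, every SPO is an NE.*

*Proof.* We use induction on $n$. For $n=1$, both outcomes consist of the best response to the empty list. Let $n>1$ and fix a subgame-perfect equilibrium. If the first player opens with a path $P$, his successors play an SPO of $G[(P),n-1]$, and the induction hypothesis applies to that game.

*Case 1: $P=B_j$ for some $j$.* Then $B_{-j}$ is an NE of $G[(P),n-1]$, so the successors play a permutation of $B_{-j}$. The outcome is a permutation of $B$, and the first player pays $c(B_j\mid B_{-j})$.

*Case 2: $P$ does not occur in $B$.* The successors play an NE of $G[(P),n-1]$, so each of them best-responds to the other $n-1$ players. By Lemma 4, each successor's path occurs at least as often in $B$ as in the outcome. Hence the $n-1$ successors play a permutation of $B_{-j}$ for some $j$. Since $B_j$ is the unique best response to $B_{-j}$, the first player pays $c(P\mid B_{-j})>c(B_j\mid B_{-j})$. By Case 1, he would do strictly better by opening with $B_j$.

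The first player's actual move therefore falls under Case 1. ∎

We can now prove the theorem of Groenland and Schäfer.

**Theorem 6.** *Let $G$ be an SNCG on an EP-graph that is generic or, more generally, has unique best responses. For every $k\ge1$, the $k$-lookahead outcomes of $G$ are exactly its Nash equilibria. Hence $k\text{-}\mathsf{LPoA}(G)=\mathsf{PoA}(G)$.*

*Proof.* Let $B$ be any NE and let $A$ be any $k$-lookahead outcome; both exist. Number the players as in Definition 1. By Proposition 5, the SPO from which player $i$ takes his move is an NE of the subgame he considers. So $A_i$ is the best response in $G$ to a list of fewer than $n$ paths that begins with $A_1,\dots,A_{i-1}$.

By Lemma 4, the path $A_i$ occurs more often in $B$ than in $(A_1,\dots,A_{i-1})$. Applying this to the last user of each path shows that no path occurs more often in $A$ than in $B$. Both lists have length $n$, so $A$ is a permutation of $B$, and hence an NE.

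Conversely, renaming the players turns $A$ into $B$. As the game is symmetric and Definition 1 allows any order of the players, $B$ is a $k$-lookahead outcome. The two sets of outcomes are thus equal, and so are the two ratios. ∎

The assumption on ties cannot be dropped: the opening example of [4] is a two-player game on an EP-graph with an unstable SPO.

## 4 Extensions

Groenland and Schäfer suggest studying players with different depths of lookahead [4, Section 5]. The proof above covers such players, because it never uses that a player's forecast is correct or agrees with anyone else's.

**Corollary 7.** *Let $G$ be an $n$-player SNCG on an EP-graph with unique best responses. Suppose that, for $i=1,\dots,n$, player $i$ best-responds to the paths of his predecessors together with an arbitrary forecast of at most $n-i$ further paths. Then the outcome is an NE. In particular, this holds if each player $i$ uses his own depth $k_i\ge1$ in Definition 1.*

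*Proof.* The second paragraph of the proof of Theorem 6 proves the first claim. By Proposition 5, a player with depth $k_i$ best-responds to his predecessors together with a forecast of $\min\{k_i-1,n-i\}$ paths, which gives the second. ∎

## 5 Future work

The structure of the network enters only through Lemma 4. It would be useful to know which other classes of symmetric games have this vacancy property. For games on EP-graphs in which best responses are not unique, one may also ask how far a $k$-lookahead outcome can be from the nearest equilibrium.
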